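# Latent Capacity Region: A Polynomial Gap to the Cut-Set Bound for Broadcast With Common Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter holds an independent message for each subset of $K$ receivers. The latent capacity region of a rate vector consists of the vectors that every broadcast channel supporting it must also support. We show that, in the worst case over rate vectors, the cut-set bound exceeds this region by a factor that is polynomial in $K$: at least $(K/3)^{1/76}$ and at most $O(K^{1/3}\log^2K)$. The lower bound holds for arbitrary codes with vanishing error. It follows from a new family of outer bounds, one for each flow network with $K$ sinks. The upper bound uses linear operations that combine erasure codes with coded caching. We also show that, for infinitely many $K$, linear operations over any one field can miss the latent capacity region by a polynomial factor. The exact exponent of the gap remains open.

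**Keywords:** Broadcast channel, common message, combination network, cut-set bound.

## I. Introduction

When a capacity region is out of reach, one usually settles for an approximation, and the first candidate is the cut-set bound. For noiseless networks with a single source, it is tight for private messages and for one multicast message [6]. Does it remain approximately tight when the source has many messages, each for a different group of receivers?

The latent capacity region is the natural setting for this question. Grokop and Tse [1] asked which rate vectors are implied by one achievable vector, whatever the broadcast channel, and answered this for two and three receivers. Tian [2] solved the problem for any number of receivers when the rates depend only on the size of the group. His forward part transfers rate by erasure codes, and his converse uses a deterministic channel, the combination network. Salimi, Liu and Cui [3] developed such converses into generalized cut-set bounds. Several special message sets have also been solved [4], [5].

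For general rates, the largest gap to the cut-set bound that we can extract from earlier work is logarithmic in $K$. It comes from the converse argument for nested messages [7], [8]. This leaves open the possibility that the cut-set bound describes every latent capacity region up to logarithmic factors.

We show that it does not: the gap is $K^{\Theta(1)}$. The example is a power of a three-receiver instance. It is a three-layer network of size polynomial in $K$, so the lower bound applies to single-source network coding as well.

Products were used by Blasiak, Kleinberg and Lubetzky [9] to obtain polynomial gaps in index coding. There the side information is fixed and only one link is enlarged. Here every link is enlarged, and every link may carry any function of all the messages. The converse must therefore survive a large surplus of capacity at each receiver. We achieve this with an outer bound that weights each rate by a maximum flow in an auxiliary network.

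The other results build on known ideas. The forward part adapts the coded caching scheme of Maddah-Ali and Niesen [10]. The separation of linear from nonlinear codes plays two characteristics against each other, as in [9], [11], [12]. Its converse takes tensor products of subspaces, a device related to the use of matroid products for rank inequalities in [13].

## II. Problem Definition and Preliminaries

The receivers are $\mathcal I_K=\{1,\dots,K\}$, with $K\ge2$. A *rate vector* $\mu$ assigns a number $\mu_A\ge0$ to each nonempty $A\subseteq\mathcal I_K$. The unit vector at $A$ is $e_A$, and $e_\emptyset=0$. For $S\subseteq\mathcal I_K$ and a set function $f$, write
$$\mu\langle S\rangle=\sum_{A:\,A\cap S\ne\emptyset}\mu_A,\qquad \|\mu\|=\sum_A\mu_A,\qquad f(\mu)=\sum_A\mu_Af(A).$$
We call $\mu\langle k\rangle=\mu\langle\{k\}\rangle$ the *demand* of receiver $k$. Logarithms are to base two.

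Let $P$ be a discrete memoryless broadcast channel. In a code of length $n$ and rate $\mu$, the messages $W_A$ are independent, $W_A$ is uniform on at least $2^{n\mu_A}$ values, and every receiver in $A$ decodes $W_A$. The capacity region $\mathcal C_P$ is the closure of the rates at which the average error probability can be made to vanish.

**Definition 1** ([1], [2]). The *latent capacity region* implied by $\mu$ is
$$\mathcal C(\mu)=\bigcap_{P:\ \mu\in\mathcal C_P}\mathcal C_P .$$

Our results are unchanged if channels with memory are admitted, as in [2]. The forward part treats the channel code as a black box, and the converse uses only memoryless channels.

**Definition 2.** Write $\mu\succeq\nu$ if $\nu$ satisfies the *cut-set bound*, that is, $\nu\langle S\rangle\le\mu\langle S\rangle$ for every $S$. The *gap* $G(K)$ is the infimum of the numbers $g$ such that $\mu\succeq\nu$ always implies $\nu/g\in\mathcal C(\mu)$.

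We think of $\mu_B$ as the capacity of a *link* heard by the receivers in $B$.

**Definition 3.** Fix a finite field $\mathbb F$. Write $\mu\to\nu$ over $\mathbb F$ if, for every $\epsilon>0$ and all large $n$, there is a scheme with the following properties.

- Message $A$ consists of at least $n(\nu_A-\epsilon)$ symbols of $\mathbb F$.
- Link $B$ carries at most $n\mu_B$ linear combinations of message symbols.
- Each receiver can recover its messages from the links it hears.

Deleting $d$ link symbols costs each message at most $d$ symbols: restrict the message to the subspace on which its contribution to the deleted symbols vanishes. Hence $\to$ is transitive, and is preserved by sums, scaling and limits. We may therefore ignore rounding.

**Lemma 1.** If $\mu\to\nu$ over some field, then $\nu\in\mathcal C(\mu)$.

The next operation is that of [2], stated without symmetry.

**Lemma 2** (Erasure transfer). If a rate vector $x$ has $x\langle k\rangle\ge1$ for every $k\in A$, then $x\to e_A$ over every field.

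For a vector $\mu$ on $\mathcal I_K$, define a vector on the receiver set $\mathcal I_K^m$ by
$$\mu^{\otimes m}=\sum_{B_1,\dots,B_m}\mu_{B_1}\cdots\mu_{B_m}\,e_{B_1\times\dots\times B_m}.$$

**Lemma 3.** If $\mu\succeq\nu$, then $\mu^{\otimes m}\succeq\nu^{\otimes m}$. If $\mu\to\nu$ over $\mathbb F$, then $\mu^{\otimes m}\to\nu^{\otimes m}$ over $\mathbb F$.

These lemmas are proved in the Appendix.

## III. Main Result

Put $L=1+\lfloor\log K\rfloor$.

**Theorem 1.** For every $K\ge2$,
$$(K/3)^{1/76}\le G(K)\le128\,K^{1/3}L^2 .$$
The upper bound is achieved by linear operations over any finite field.

The converse rests on the following outer bound. A *flow network* is a finite directed graph with nonnegative arc capacities, a source $s$, and sinks $t_1,\dots,t_K$ different from $s$. Its *cut function* $f(A)$ is the least capacity of the arcs entering a vertex set that contains $\{t_k:k\in A\}$ but not $s$. Equivalently, $f(A)$ is the maximum flow from $s$ into those sinks. The network is only a device for choosing weights and need not resemble the channel.

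**Theorem 2** (Flow bound). Let $f$ be the cut function of a flow network. Then every $\nu\in\mathcal C(\mu)$ satisfies $f(\nu)\le f(\mu)$.

*Example:* Join $s$ to a vertex $v$, and $v$ to each $t_k$ with $k\in S$, by unit arcs. Theorem 2 becomes the cut-set bound for $S$.

*Example:* Let $K=3$ and $S=\mathcal I_3$, and give the first arc capacity two. Then $f(A)=\min(|A|,2)$. For symmetric rates this bounds the combination $3R_1+6R_2+2R_3$ of [2].

The lower bound in Theorem 1 uses the powers of the pair
$$\mu^\circ=e_{\{1\}}+e_{\{2\}}+e_{\{3\}}+e_{\{1,2,3\}},\qquad \nu^\circ=e_{\{1,2\}}+e_{\{1,3\}}+e_{\{2,3\}}.\tag{1}$$

For linear operations we can prove larger gaps. The last two parts below also show that neither erasure transfers nor linear operations approximate the latent capacity region within a subpolynomial factor.

**Theorem 3.**

1. Let $K=3^m$. Over every field, the largest $\rho$ with $(\mu^\circ)^{\otimes m}\to\rho\,(\nu^\circ)^{\otimes m}$ is $(5/6)^m=K^{-0.165\ldots}$.
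2. Let $p$ be prime, $h\ge1$ and $K=p^{4h+2}$. There is a pair $\mu\succeq\nu$ such that $\mu\to\rho\nu$ over every field with $\rho=K^{-1/4}/\sqrt2$. In characteristic $p$, any such $\rho$ is at most $4\sqrt p\,K^{-1/4}$. Sequences of erasure transfers alone give at most $2pK^{-1/2}$.
3. Let $K=2\cdot120^m$. There are $\mu$ and $\nu\in\mathcal C(\mu)$ such that, over every field, $\mu\to\rho\nu$ forces $\rho\le(K/2)^{-1/630}$.

## IV. Proof of the Forward Part for Theorem 1

Fix any field. By Lemma 1, it suffices to show that $\mu\succeq\nu$ implies $128K^{1/3}L^2\mu\to\nu$.

### A. Rate Transfer by Caching

The following operation first gives receivers data that they do not want. It then uses that data to serve several receivers with one transmission, as in [10].

**Lemma 4.** Let $y(B,B',k)\ge0$ vanish unless $k\in B\cap B'$, and suppose that $\sum_ky(B,B',k)\le\mu_B\mu_{B'}$ for all $B,B'$. Put $y_k=\sum_{B,B'}y(B,B',k)$. If $\nu\langle k\rangle\le\gamma y_k$ for every $k$, then
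$$2\sqrt{\gamma\|\nu\|}\;\mu\to\nu .$$

*Proof.* Assume $\nu\ne0$, and consider only links with $\mu_B>0$. Set
$$\tau=\sqrt{\gamma/\|\nu\|},\qquad t=\lfloor\tau\|\mu\|\rfloor,\qquad \pi_B=\mu_B/\|\mu\|.$$
A *label* is a tuple $\mathbf b=(B_1,\dots,B_t)$ of links. Its weight is $\pi(\mathbf b)=\prod_i\pi_{B_i}$.

*Placement.* Split each message $A$ into pieces of rate $\nu_A\pi(\mathbf b)$, one for each label. Send every piece uncoded on all the links in its label. This uses at most $t\|\nu\|\pi_B\le\tau\|\nu\|\mu_B$ on link $B$.

*Delivery.* Let $\sigma(k|B,B')=y(B,B',k)/(\mu_B\mu_{B'})$. Complete $\sigma(\cdot|B,B')$ to a probability distribution with an idle symbol $\bot$. For each link $B$, each tuple of links $(B_0,\dots,B_t)$, and each $(k_0,\dots,k_t)$, reserve on $B$ a slot of rate
$$\frac{\gamma}{\tau}\,\mu_B\prod_{i=0}^t\pi_{B_i}\,\sigma(k_i|B,B_i).$$
The slots on $B$ have total rate $\gamma\mu_B/\tau$.

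In a slot, send the sum of fragments $F_i$, one for each $i$ with $k_i\ne\bot$. The fragment $F_i$ is taken from the pieces wanted by $k_i$ whose label is $(B_j)_{j\ne i}$, and is padded with zeros if these have run out.

Receiver $k_i$ lies in $B$, so it hears the sum. It also lies in $B_i$, which occurs in the label of every $F_j$ with $j\ne i$. It therefore knows those fragments from the placement and recovers $F_i$.

Fix $k$ and $\mathbf b$. Summing over the position $i$, the links $B$ and $B_i$, and the other symbols $k_j$, the rate offered to $k$ for label $\mathbf b$ is
$$\frac{\gamma}{\tau}\cdot\frac{t+1}{\|\mu\|}\,y_k\,\pi(\mathbf b)\ \ge\ \nu\langle k\rangle\,\pi(\mathbf b).$$
This covers all the pieces that $k$ wants with that label. The two phases together use at most $(\tau\|\nu\|+\gamma/\tau)\mu$. ∎

### B. Messages of One Scale

A link whose receivers want few messages in total is efficient for erasure transfer. If they want many, the cut-set bound forces the link to meet many other links, which makes it efficient for caching.

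**Lemma 5.** Suppose that $\mu\succeq\nu$, that every set in the support of $\nu$ has at most $a$ elements, and that every demand $d_k=\nu\langle k\rangle$ is either zero or at least $\delta>0$. Then
$$8\,(a\|\nu\|/\delta)^{1/3}\,\mu\to\nu .$$

*Proof.* Assume $\nu\ne0$, and put $\xi=\delta\,(a\|\nu\|/\delta)^{1/3}$.

*Step 1: weights.* We claim that there are numbers $z_B(k)\in[0,1]$, for $k\in B$, such that
$$\sum_{k\in B}z_B(k)\le a,\qquad \sum_{B\ni k}\mu_Bz_B(k)\ge d_k/2.\tag{2}$$
Consider a network with an arc of capacity $a\mu_B$ from the source to each $B$, an arc of capacity $\mu_B$ from $B$ to each $k\in B$, and an arc of capacity $d_k/2$ from each $k$ to the sink. By the max-flow min-cut theorem, the claim holds provided that
$$\sum_B\mu_B\min(a,|B\cap S|)\ge\frac12\sum_{k\in S}d_k\quad\text{for every }S.\tag{3}$$

To prove (3), form $T$ by keeping each element of $S$ independently with probability $1/a$. A link $B$ meets $T$ with probability at most $\min(1,|B\cap S|/a)$. A message set $A$ with $j=|A\cap S|\le a$ meets $T$ with probability at least $j/a-\binom j2/a^2\ge j/(2a)$. Taking expectations in $\mu\langle T\rangle\ge\nu\langle T\rangle$ gives (3).

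*Step 2: splitting the links.* Write $z_B(T)=\sum_{k\in T}z_B(k)$. For each $B$, let $\hat B\subseteq B$ maximize $(\xi/a)z_B(T)-\nu\langle T\rangle$ over $T\subseteq B$. Comparison with the empty set gives
$$\nu\langle\hat B\rangle\le\xi.\tag{4}$$
For $T\subseteq B\setminus\hat B$, comparison with $\hat B\cup T$ gives
$$(\xi/a)z_B(T)\le\nu\langle\hat B\cup T\rangle-\nu\langle\hat B\rangle\le\nu\langle T\rangle\le\mu\langle T\rangle.$$

By the weighted form of Hall's theorem, the capacities $\mu_{B'}$ can be shared out so that each $k\in B\setminus\hat B$ receives $(\xi/a)z_B(k)$ from the links $B'$ containing it. Let $y(B,B',k)$ be $\mu_B$ times the share that $k$ receives from $B'$. These numbers satisfy the constraints on $y$ in Lemma 4, and
$$y_k=\frac\xi a\sum_{B:\,k\in B\setminus\hat B}\mu_Bz_B(k).\tag{5}$$

*Step 3: coding.* Let $Q$ be the set of receivers with $d_k>0$ and $\sum_{B:\,k\in\hat B}\mu_B\ge d_k/4$.

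Deliver each message $A$ to $A\cap Q$ by Lemma 2, with $x_B=4\mu_B/\delta$ if $\hat B$ meets $A$ and $x_B=0$ otherwise. Each $k\in A\cap Q$ has $x\langle k\rangle\ge d_k/\delta\ge1$. By (4), all the messages together use at most $(4\xi/\delta)\mu_B$ on link $B$.

For $k\notin Q$, (2) and (5) give $y_k\ge\xi d_k/(4a)$. Lemma 4 with $\gamma=4a/\xi$ therefore delivers each message $A$ to $A\setminus Q$, using at most $4\sqrt{a\|\nu\|/\xi}\,\mu$ in total. By the choice of $\xi$, each of the two costs equals $4(a\|\nu\|/\delta)^{1/3}\mu$. ∎

### C. Arbitrary Rates

We now split the problem into scales. A similar reduction is used for set functions in [14]. Let $\mu\succeq\nu\ne0$, and put
$$\theta_j=2^{-j}\max_k\nu\langle k\rangle,\qquad \delta_j=\theta_j/(2L),\qquad j\ge0.$$

*Splitting the messages.* Before round $j$, message $A$ is still owed to a set $A^j\subseteq A$, with $A^0=A$. We maintain that each receiver is owed a total rate of at most $\theta_j$.

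In round $j$, put message $A$ in class $i\in\{0,\dots,L-1\}$ if $2^i\le|A^j|<2^{i+1}$. Call a receiver *heavy* for class $i$ if that class owes it at least $\delta_j$. Deliver each message to the members of $A^j$ that are heavy for its class. Afterwards each receiver is owed less than $L\delta_j=\theta_{j+1}$. The process ends once $\theta_j$ is below the smallest positive $\nu_A$.

Let $\nu^{j,i}$ be the rate vector of the deliveries in round $j$ and class $i$. Its sets have at most $2^{i+1}$ elements, and its nonzero demands are at least $\delta_j$. Moreover,
$$\nu^{j,i}\langle S\rangle\le\min\big(\mu\langle S\rangle,K\theta_j\big),\qquad \sum_i2^{i+1}\|\nu^{j,i}\|\le2K\theta_j=4KL\delta_j.\tag{6}$$

*Splitting the capacity.* For $\mu_B>0$, let $w_B=\min_{k\in B}\mu\langle k\rangle$. Define
$$\mu^j_B=2\mu_B\min(1,K\theta_j/w_B)\quad\text{if }w_B\ge\delta_j/(2K),$$
and $\mu^j_B=0$ otherwise. Each discarded link contains a receiver with $\mu\langle k\rangle<\delta_j/(2K)$, so the discarded links have total capacity at most $\delta_j/2$.

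We check that $\mu^j\succeq\nu^{j,i}$. Suppose $\nu^{j,i}\langle S\rangle>0$, so that $\nu^{j,i}\langle S\rangle\ge\delta_j$.

- If some $k\in S$ has $c=\mu\langle k\rangle>K\theta_j$, then $w_B\le c$ for every $B\ni k$. Hence $\mu^j\langle S\rangle\ge2(K\theta_j/c)(c-\delta_j/2)\ge K\theta_j$, which suffices by (6).
- Otherwise $w_B\le K\theta_j$ for every $B$ meeting $S$. Hence $\mu^j\langle S\rangle\ge2\mu\langle S\rangle-\delta_j\ge\nu^{j,i}\langle S\rangle$.

Lemma 5, (6) and the concavity of the cube root now give
$$8L(4K)^{1/3}\mu^j\to\sum_i\nu^{j,i}.$$

Link $B$ is used in round $j$ only if $\theta_j\le4KLw_B$. At most $1+\log(4K^2L)$ of these rounds have $K\theta_j>w_B$. Over the remaining rounds, the numbers $K\theta_j/w_B$ sum to at most two. Since $L\ge2$,
$$\sum_j\mu^j_B\le2(5+2\log K+\log L)\,\mu_B\le10L\mu_B .$$
The total factor is at most $80\cdot4^{1/3}K^{1/3}L^2<128K^{1/3}L^2$. ∎

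## V. Proof of the Converse Part for Theorem 1

### A. Two Tight Cuts for $K=3$

Consider the pair (1). For $|S|=1,2,3$, we have $\mu^\circ\langle S\rangle=2,3,4$ and $\nu^\circ\langle S\rangle=2,3,3$. Thus $\mu^\circ\succeq\nu^\circ$, and the cuts of sizes one and two are both tight. They rely on different links. The common link supplies one half of the first cut but only one third of the second.

Taking powers magnifies this difference. A single receiver draws almost all its capacity from links with about $m/2$ common factors. A product of pairs draws almost all its capacity from links with about $m/3$ common factors.

The links can therefore be divided into two classes, each of which alone violates one of the cuts by an exponential factor. The cut-set bound allows each class to make up for the other. The flow bound shows that no code can do so.

### B. Proof of Theorem 2

Fix an integer $N\ge1$, and put $\mu'_B=\lceil N\mu_B\rceil/N$. We use the channel of [1], [2], with erasures added to handle noninteger rates. The input has a component of $N\mu'_B$ bits for each $B$, and receiver $k$ sees the components with $k\in B$. Independently at each use, all outputs are erased together with probability $1-1/N$. Coding separately on each component shows that $\mu$ lies in the capacity region.

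Take a code of length $n$, rate $\nu$ and error probability $P_e$ for this channel. Let $X_B$ be the unerased part of component $B$. All information quantities below are conditioned on the erasure pattern, which is independent of the messages. In particular, $H(X_B)\le n\mu'_B$.

Let $c(u,v)$ denote the arc capacities of the flow network. For each $B$, fix a vertex set $Z_B$ attaining $f(B)$. Attach to each vertex $v$ the variables
$$X(v)=(X_B:\ v\in Z_B).$$
Then $X(s)$ is empty, and $X(t_k)$ includes everything that receiver $k$ hears. Order the messages arbitrarily, write $W_{<A}$ for those preceding $W_A$, and define
$$\psi_A(v)=I\big(W_A;X(v)\,\big|\,W_{<A}\big).$$
Clearly $\psi_A(s)=0$. By independence and Fano's inequality,
$$\psi_A(t_k)\ge(1-P_e)n\nu_A-1\qquad(k\in A).\tag{7}$$

For $0<r<\min_{k\in A}\psi_A(t_k)$, the set $\{v:\psi_A(v)>r\}$ contains the sinks of $A$ but not $s$. The arcs entering it therefore have capacity at least $f(A)$. An arc $(u,v)$ enters it exactly when $\psi_A(u)\le r<\psi_A(v)$. Integrating over $r$ and using (7),
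$$\sum_{(u,v)}c(u,v)\big[\psi_A(v)-\psi_A(u)\big]^+\ge f(A)\big((1-P_e)n\nu_A-1\big).\tag{8}$$

On the other hand, every arc satisfies
$$\big[\psi_A(v)-\psi_A(u)\big]^+\le I\big(W_A;X(v)\,\big|\,X(u),W_{<A}\big).$$
Summing over $A$ by the chain rule gives
$$\sum_A\big[\psi_A(v)-\psi_A(u)\big]^+\le H\big(X(v)\,\big|\,X(u)\big)\le n\sum_{B:\ u\notin Z_B,\ v\in Z_B}\mu'_B.\tag{9}$$

Multiply (9) by $c(u,v)$ and sum over the arcs. By the choice of $Z_B$, the right side becomes $nf(\mu')$. Together with (8), this yields
$$(1-P_e)f(\nu)-\frac1n\sum_Af(A)\le f(\mu').$$
Hence $f(\nu)\le f(\mu')$ throughout the capacity region of this channel, and so on $\mathcal C(\mu)$. Letting $N\to\infty$ completes the proof. ∎

### C. The Polynomial Gap

Let the receivers be the words $k\in\{1,2,3\}^m$. Put $\mu=(\mu^\circ)^{\otimes m}$ and $\nu=(\nu^\circ)^{\otimes m}$. By Lemma 3, $\mu\succeq\nu$. Explicitly:

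- For each $z\in\{1,2,3\}^m$ there is a unit-rate message for $A_z=\{k:k_i\ne z_i\text{ for all }i\}$.
- For each $b\in\{1,2,3,*\}^m$ there is a unit link to $B_b=\{k:k_i=b_i\text{ whenever }b_i\ne*\}$.

Define a flow network with vertices $u_y$ and $v_k$, for $y,k\in\{1,2,3\}^m$, and the following arcs:

- $(s,u_y)$, of capacity $3^{-m}$;
- $(u_y,v_k)$ for $k\in A_y$, of capacity $1$;
- $(v_k,t_k)$, of capacity $2^{-m}$.

*Messages.* Fix $z$. Choose $y$ uniformly, and then choose $k$ uniformly from the nonempty product set $A_y\cap A_z$. The coordinates of $k$ are independent. By symmetry, $k_i$ is uniform on the two values other than $z_i$. Thus $k$ is uniform on $A_z$, which has $2^m$ elements.

The distribution of the path $s,u_y,v_k,t_k$ is therefore a feasible unit flow into the sinks of $A_z$. The arcs leaving $s$ have total capacity one, so
$$f(A_z)=1,\qquad f(\nu)=3^m .$$

*Links.* Suppose that $b$ has $j$ stars. Then $|B_b|=3^j$, and exactly $2^{m-j}3^j$ words $y$ have $A_y\cap B_b\ne\emptyset$. We can separate the sinks of $B_b$ from $s$ by cutting the arcs into those sinks. We can also do so by cutting the arcs into those vertices $u_y$. Hence
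$$f(B_b)\le3^j\min\big(2^{-m},\,2^{m-j}3^{-m}\big).$$

There are $\binom mj3^{m-j}$ links with $j$ stars. Bounding the minimum by the geometric mean,
$$\frac{f(\mu)}{f(\nu)}\le\sum_{j=0}^m\binom mj\min\big(2^{-m},2^{m-j}3^{-m}\big)\le\left(\frac{1+\sqrt2}{\sqrt6}\right)^m.\tag{10}$$
The middle expression is the overlap of the binomial distributions with means $m/2$ and $m/3$, as anticipated in Section V-A.

Numerically, $(1+\sqrt2)/\sqrt6=0.98559\ldots<0.98564\ldots=3^{-1/76}$. By Theorem 2 and (10), $\rho\nu\in\mathcal C(\mu)$ forces $\rho\le3^{-m/76}$.

For general $K\ge3$, take the largest $m$ with $3^m\le K$. Give the other receivers no links, no messages and isolated sinks. Then $G(K)\ge3^{m/76}\ge(K/3)^{1/76}$. For $K=2$, the cut-set bound with $\nu=\mu$ gives $G(2)\ge1$. This completes the proof of Theorem 1. ∎

## VI. Proof of Theorem 3

For linear operations, ranks can take the place of cut functions.

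**Lemma 6.** Let $V_1,\dots,V_K$ be subspaces of a finite-dimensional space over an extension field of $\mathbb F$. Put $V_A=\sum_{k\in A}V_k$ and $f(A)=\dim V_A$. If $\mu\to\nu$ over $\mathbb F$, then $f(\nu)\le f(\mu)$.

*Proof.* Take a scheme as in Definition 3, and extend scalars to the larger field. Let $\Omega_A$ be the space of linear forms in message $A$. Let $\Lambda_B\subseteq\bigoplus_A\Omega_A$ be the span of the forms sent on link $B$. Decodability says that $\Omega_A\subseteq\sum_{B\ni k}\Lambda_B$ for $k\in A$. Tensor this inclusion with $V_k$, and sum over $k$ and $A$:
$$\bigoplus_AV_A\otimes\Omega_A\subseteq\sum_BV_B\otimes\Lambda_B .$$
Compare dimensions, divide by $n$, and let $\epsilon\to0$. ∎

In a power, assign $V_{k_1}\otimes\dots\otimes V_{k_m}$ to receiver $(k_1,\dots,k_m)$. Ranks then multiply on product sets, so
$$\mu^{\otimes m}\to\rho\,\nu^{\otimes m}\quad\Longrightarrow\quad\rho\le\big(f(\mu)/f(\nu)\big)^m.\tag{11}$$

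*Part 1.* Take three distinct lines in $\mathbb F^2$. Then $f(\mu^\circ)=5$ and $f(\nu^\circ)=6$, and (11) gives the converse. For achievability, the private links deliver rate $1/2$ to each pair, and the common link delivers a further $1/3$. Thus $\mu^\circ\to\frac56\nu^\circ$, and Lemma 3 applies.

*Part 2.* Let $q=p^{2h+1}$ and $r=p^h$. The receivers are the points of $\mathbb F_q^2$. Let $\mu$ equal $2/q$ on each of the $q^2$ nonvertical lines. Let $\nu$ equal one on each of the $q$ disjoint curves $C_v=\{(x,x^r+v):x\in\mathbb F_q\}$.

The number of points of $S$ on a random nonvertical line has mean $\eta=|S|/q$ and second moment at most $\eta+\eta^2$. It is therefore positive with probability at least $\eta/(1+\eta)$. Hence
$$\mu\langle S\rangle\ge\frac{2q\eta}{1+\eta}\ge\min(q,|S|)\ge\nu\langle S\rangle .$$

For achievability, set $y(B,B',k)=4/q^2$ when $B$ and $B'$ are distinct lines through $k$, and zero otherwise. Then $y_k\ge2$, and Lemma 4 with $\gamma=1/2$ gives $\sqrt{2q}\,\mu\to\nu$.

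In characteristic $p$, assign to the point $(x,y)$ the span of the vector $(x^iy^j)_{0\le i,j<r}$. Use a field containing both $\mathbb F$ and $\mathbb F_q$. A line has rank at most $2r$. A curve has rank $r^2$, because the polynomials $x^i(x^r+v)^j$ have distinct degrees below $q$. Lemma 6 gives $\rho\le4/r=4\sqrt p\,K^{-1/4}$.

Finally, let $\lambda(A)=\max_v|A\cap C_v|$. The hypothesis of Lemma 2 implies $|A\cap C_v|\le\sum_Bx_B|B\cap C_v|$ for every $v$. Thus no erasure transfer increases the value of $\lambda$ on a rate vector.

A line meets a curve in at most $p$ points. Indeed, the additive map $x\mapsto x^r-ux$ has at most $1+\gcd(r-1,q-1)=p$ zeros. So $\lambda(\mu)\le2qp$, whereas $\lambda(\nu)=q^2$. Erasure transfers therefore give $\rho\le2p/q$.

*Part 3.* Let $\mathcal V$ be the set of the $120$ triples from a ten-element set. For a graph $\Gamma$ on $\mathcal V$ with neighborhoods $N(x)$, and an integer $r$, put
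$$\mu_\Gamma=r\,e_{\mathcal V}+\sum_xe_{N(x)},\qquad \nu_\Gamma=\sum_xe_{N(x)\cup\{x\}}.$$
A matrix *fits* $\Gamma$ if its diagonal entries are nonzero and its entries at distinct nonadjacent pairs vanish.

If a matrix $M$ of rank at most $r$ over $\mathbb F$ fits $\Gamma$, then $\mu_\Gamma\to\nu_\Gamma$ over $\mathbb F$. Send the message $W_x$ on link $N(x)$, and describe the vector $MW$ on the common link. Receiver $x$ recovers $W_x$ from $(MW)_x$ and its neighbors' messages. This is the index code of [15].

Suppose that a matrix of rank $r'$, over a possibly different field, fits the complement of $\Gamma$. Let $V_x$ be the span of its row $x$. Column $x$ vanishes on the rows in $N(x)$ but not on row $x$. Consequently,
$$f(\nu_\Gamma)-f(\mu_\Gamma)=120-rr',\qquad f(\nu_\Gamma)\le120r'.\tag{12}$$

We use intersection matrices, as in [12]. Let $\Gamma_1$ join triples that share exactly one element, and take $r=10$. Let $\Gamma_2$ be its complement, and take $r=11$.

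- In characteristic two, the matrix $(|x\cap y|)$ fits $\Gamma_1$ and has rank at most $10$.
- In odd characteristic, the matrix $(|x\cap y|-1)$ fits $\Gamma_2$ and has rank at most $11$.

Thus the first pair has a code over $\mathbb F_2$, while (12) gives $f(\mu_{\Gamma_1})/f(\nu_{\Gamma_1})\le131/132$ in every odd characteristic. The second pair has a code over $\mathbb F_3$ and satisfies the same bound in characteristic two.

Let $(\mu,\nu)$ be the sum of the $m$-th powers of these two pairs, placed on disjoint receiver sets. Applying Lemmas 3 and 1 to one part and then to the other shows that $\nu\in\mathcal C(\mu)$. Over any single field, (11) applies to one of the two parts. It gives $\rho\le(131/132)^m\le(K/2)^{-1/630}$. ∎

## VII. Conclusion

The worst-case gap between the latent capacity region and the cut-set bound is polynomial in the number of receivers. A description of the region to within logarithmic factors would need outer bounds stronger than cuts, and operations that are not linear over one field.

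Our exponents $1/76$ and $1/3$ do not match. Even for the powers of (1), we know only that the largest achievable multiple lies between $(5/6)^m$ and $(0.9856)^m$. The lower value is optimal for linear operations. It remains to decide whether nonlinear codes can exceed it, and how closely the flow bounds describe the region in general.

## Appendix: Proof of the Lemmas

*Proof of Lemma 1.* Let $\mu\in\mathcal C_P$ and $\epsilon>0$. Take channel codes with vanishing error and rates within $\epsilon$ of $\mu$. At length $n$, use the scheme of Definition 3 with parameter $\lfloor n/\log|\mathbb F|\rfloor$. After deleting $O(\epsilon n)$ link symbols, the content of each link $B$ embeds in the message set $B$ of the channel code. The resulting rates are at least $\nu_A-O(\epsilon)$.

The link contents need not be uniform or independent. To allow for this, identify each message set of the channel code with a cyclic group, and add a shift known to all parties. With independent uniform shifts, the inputs to the channel encoder are independent and uniform. The average error is then at most that of the channel code, and some fixed choice of shifts does at least as well. Let $\epsilon\to0$. ∎

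*Proof of Lemma 2.* Fix $N>2^K$. Take a Reed–Solomon code of dimension $N-2^K$ over a sufficiently large extension field. Send $\lfloor Nx_B\rfloor$ coordinates on link $B$, using different coordinates on different links. Every receiver in $A$ collects at least $N-2^K$ coordinates and decodes. Repeating this scheme and letting $N\to\infty$ gives rate one. ∎

*Proof of Lemma 3.* Replace the factors $\mu$ by $\nu$ one at a time. By additivity, it suffices to fix the sets in the other coordinates. Call their product $D$. We must then compare $\sum_B\mu_Be_{B\times D}$ with $\sum_A\nu_Ae_{A\times D}$.

A set $B\times D$ meets $S$ exactly when $B$ meets $\{k:(\{k\}\times D)\cap S\ne\emptyset\}$. This proves the first assertion. For the second, run the scheme for $\mu\to\nu$ with every receiver in $\{k\}\times D$ acting as receiver $k$. ∎
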